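# Minimax classification under general conditional shift: log-free rates and the price of weak class separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification from $n_P$ labelled source observations and $n_Q$ unlabelled target observations under general conditional shift, with composite smooth source logits and a bounded covariate density ratio. Lang and Liu (2025) bounded the excess risk by $n_P^{-1/(2+p)}\log^2 n_P+n_Q^{-1/2}$, where $p$ is the ratio of intrinsic dimension to smoothness. Their bound needs a growth condition on $n_Q$, and its dependence on the class separation $\lambda$ is unspecified.

For fixed $\lambda$ and every margin exponent $\alpha\ge0$, we show that the minimax rate is $n_P^{-(1+\alpha)/(2+\alpha+p)}+n_Q^{-(1+\alpha)/2}$, for all sample sizes and without logarithms. We then let $\lambda$ tend to zero. Suppose that the logits are Hölder or $n_Q\ge n_P$, and that $\alpha=0$ or there are at least three classes. The second term then becomes $(1\wedge\Delta)^{1+\alpha}$, where
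$$\Delta=(\lambda n_Q)^{-1/2}+\lambda^{-1}\{n_P^{-1/2}+n_P^{-1/p}+(n_Pn_Q)^{-1/(2+p)}\},$$
and $1\wedge\Delta$ is the minimax rate for the target class proportions. This is exact for $p<2$ and holds up to logarithms for $p\ge2$. The upper bounds use a pseudo-likelihood corrected by balancing weights. The lower bounds need Lang and Liu's dimension condition, $\lambda$ below a constant, and a large enough margin constant.

## 1 Introduction

Labels are often available only from a population other than the one on which a classifier will be used. Unlabelled data from the second population can repair the classifier, provided that a model links the two. General conditional shift is such a model. It lets both the class proportions and the class-conditional distributions change. This paper studies the statistical cost of that flexibility, particularly when the classes are hard to tell apart.

### 1.1 Problem statement

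Let $(X,Y)\in[0,1]^d\times[k]$, where $[k]=\{1,\dots,k\}$ and $k\ge2$. Its law is $P$ in the source domain and $Q$ in the target domain. We observe $n_P\ge2$ i.i.d. pairs from $P$ and, independently, $n_Q\ge1$ i.i.d. covariates from $Q_X$.

**Assumption 1 (general conditional shift, GCS).** There is an unknown function $h\ge0$ such that $dQ_{X\mid Y=l}=h\,dP_{X\mid Y=l}$ for every $l\in[k]$.

Label shift is the case $h\equiv1$. Lang and Liu (2025) fit the source probabilities by a deep network and the target class proportions by pseudo maximum likelihood. Write $\gamma_n=n^{-1/(2+p)}$, with $p$ defined in Section 2.3. Their Theorem 3 states that, for large samples and with probability $1-\varepsilon$, the excess risk is at most
$$C\sqrt{\log(C/\varepsilon)}\,\big(\gamma_{n_P}\log^2n_P+n_Q^{-1/2}\big).\tag{1}$$
It requires $n_P\gamma_{n_P}^2\log n_P=o(n_Q\gamma_{n_P}+\sqrt{n_Q}\log^{-3}n_P)$. The constant $C$ depends in an unspecified way on an eigenvalue $c_\lambda$ that measures class separation. We study the minimax risk over the class $c_\lambda\ge\lambda$, jointly in $n_P$, $n_Q$ and $\lambda$.

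### 1.2 Our contributions

We keep the smoothness and density-ratio assumptions behind (1). All optimality claims are under the conditions of Theorem 4: Lang and Liu's dimension condition, $\lambda\le\lambda_0$, and a large enough margin constant.

1. For fixed $\lambda$, the minimax excess risk has order $n_P^{-(1+\alpha)/(2+\alpha+p)}+n_Q^{-(1+\alpha)/2}$ under a margin condition of exponent $\alpha\ge0$. The condition is empty at $\alpha=0$, so this removes both the logarithm and the growth condition from (1).

2. We introduce a balanced pseudo-likelihood estimator of the target proportions. If the logits are Hölder or $n_Q\ge n_P$, its error is at most of order
$$1\wedge\bigg[\frac1{\sqrt{\lambda n_Q}}+\frac{n_P^{-1/2}+n_P^{-1/p}+\gamma_{n_P}\gamma_{n_Q}}{\lambda}\bigg],\tag{2}$$
with an extra logarithm at $p=2$. For fixed $\lambda$ this is $n_P^{-1/2}+n_P^{-1/p}+n_Q^{-1/2}$. Its source term is polynomially smaller than the term $\gamma_{n_P}\log^2n_P$ in Theorem 2 of Lang and Liu.

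3. If in addition $\alpha=0$ or $k\ge3$, then (2) is optimal uniformly in $\lambda$, and its $(1+\alpha)$th power replaces $n_Q^{-(1+\alpha)/2}$ in the minimax excess risk. This is exact for $p<2$ and holds up to logarithms otherwise.

### 1.3 Related works

The pseudo-likelihood goes back to Saerens et al. (2002). Tasche (2017) discussed shifts that preserve the ratio of the class densities, and Lemma 1 below is a form of a known observation about them. Under label shift with fixed separation, the proportions can be estimated at the parametric rate (Vaz et al., 2019), and Maity et al. (2022) found the classification rate under density assumptions that we do not make. Theorem 4 shows that the parametric rate for the proportions is lost under GCS when $p>2$, however large $n_Q$ is.

Without any shift, the exponent $(1+\alpha)/(2+\alpha+p)$ is known for binary problems. See Audibert and Tsybakov (2007) for Hölder classes, and Wang and Shang (2023) and Zhang et al. (2025) for composite classes. Our pilot estimator is a multiscale version of the minimum distance method of Yatracos (1985).

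Correcting a plug-in estimator with balancing weights is the method of Kallus (2020) and Hirshberg and Wager (2021). Our analysis of the weights uses the exchangeability of leverages, as in Forster and Warmuth (2002). Viel (2026) studies related local polynomial estimators under covariate shift. The lower bounds adapt the mixtures of Robins et al. (2009) and the moment matching of Wu and Yang (2019). Aronow and Lopatto (2026) use moment matching for variance estimation under rough designs. The contribution here is the resulting minimax theory for GCS.

### 1.4 Organization

Section 2 defines the model, Section 3 constructs the classifier, and Section 4 states the bounds. Section 5 lists what remains open. All proofs are in the supplementary material at the end.

## 2 Identifiability and nonparametric classification

### 2.1 Notation

Let $\pi_P,\pi_Q$ be the vectors of class proportions and $\eta_P(x),\eta_Q(x)$ the vectors of conditional class probabilities. All lie in the probability simplex $\Pi\subset\mathbb R^k$. Put $r_l=\eta_{P,l}/\pi_{P,l}$. The excess risk of a classifier $f$ is
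$$\mathcal E_Q(f)=\int\big\{\max_l\eta_{Q,l}(x)-\eta_{Q,f(x)}(x)\big\}\,dQ_X(x).$$
We write $\mu g=\int g\,d\mu$, and $\widehat Q$ for the empirical measure of the target sample. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$, and $e_l$ is the $l$th unit vector.

### 2.2 Identifiability

**Lemma 1.** Let the entries of $\eta_P$ be bounded away from zero, let $Q_X\ll P_X$, and let $\pi\in\Pi$ have positive entries. A GCS target with marginals $Q_X$ and $\pi$ exists if and only if
$$Q_X\{(r_l-r_k)/\pi^\top r\}=0,\qquad l<k.\tag{3}$$
In that case $\eta_{Q,l}=\pi_lr_l/\pi^\top r$.

The separation used by Lang and Liu is $c_\lambda=\lambda_{\min}(\chi)$, where
$$\chi_{ll'}=Q_X\frac{(r_l-r_k)(r_{l'}-r_k)}{(r_1+\dots+r_k)^2},\qquad l,l'<k.$$
When $c_\lambda>0$, equation (3) says that $\pi_Q$ is the unique maximizer of $Q_X\log(\pi^\top r)$ over $\Pi$.

### 2.3 Nonparametric setting for classification

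The Hölder norm of order $\beta$ is the sum of the sup-norms of all derivatives of order less than $\beta$ and the $(\beta-\beta_-)$-Hölder seminorms of those of order $\beta_-$. Here $\beta_-$ is the largest integer strictly below $\beta$.

**Definition 1 (Schmidt-Hieber, 2020).** Let $M\ge1$. The class $\mathcal G$ consists of the maps $g_q\circ\dots\circ g_0$ with $g_i:[a_i,b_i]^{k_i}\to[a_{i+1},b_{i+1}]^{k_{i+1}}$, where $k_0=d$, $k_{q+1}=1$, $[a_0,b_0]=[0,1]$ and $|a_i|,|b_i|\le M$. Each component of $g_i$ depends on $\tilde k_i\le k_i$ variables and has Hölder norm of order $\theta_i$ at most $M$.

Set
$$\tilde\theta_i=\theta_i\prod_{j>i}(\theta_j\wedge1),\qquad p=\max_i\tilde k_i/\tilde\theta_i,$$
and let $i^\star$ attain the maximum. The *Hölder case* is $q=0$ and $\tilde k_0=d$, so that $p=d/\theta_0$.

Let $\mathcal F$ be the set of maps $(e^{\phi_l}/\sum_je^{\phi_j})_{l\le k}$ with $\phi_1,\dots,\phi_{k-1}\in\mathcal G$ and $\phi_k=0$. Their entries are at least $\eta_{\min}=e^{-2M}/k$.

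**Assumption 2.** We have $\eta_P\in\mathcal F$, $dQ_X/dP_X\le\tilde c$, $\pi_{Q,l}>0$ for all $l$, and $c_\lambda\ge\lambda$. Here $\tilde c>1$ and $0<\lambda\le1$.

Let $\mathrm{gap}(x)$ be the smallest positive value of $\max_j\eta_{Q,j}(x)-\eta_{Q,l}(x)$ over $l$, with $\mathrm{gap}(x)=\infty$ if there is none.

**Assumption 3.** For given $\alpha\ge0$ and $C_0\ge1$, $Q_X(\mathrm{gap}\le s)\le C_0s^\alpha$ for all $s>0$.

Assumption 3 allows ties of positive probability, and it is empty when $\alpha=0$. Let $\mathcal P(\lambda,\alpha)$ be the set of pairs $(P,Q)$ satisfying Assumptions 1–3, and define
$$\mathcal R=\inf_{\tilde f}\sup_{\mathcal P(\lambda,\alpha)}\mathbb E\,\mathcal E_Q(\tilde f).$$
Constants $c,C$ may depend on $k,\tilde c,\alpha,C_0$ and the parameters of $\mathcal G$. Unless stated otherwise, they do not depend on $\lambda$, $n_P$ or $n_Q$.

## 3 Classification with balanced transfer learning

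Split the source sample into parts $\mathcal D_1$ and $\mathcal D_2$, each of size $n=\lfloor n_P/2\rfloor$.

### 3.1 Pilot estimator for $\eta_P$

This step uses only $\mathcal D_1$. For $j\ge1$, let $\mathcal N_j$ be a smallest $2^{-j}$-net of $\mathcal F$ in the sup-norm. Let $\mathcal A_j$ consist of the sets
$$\{x:\zeta_l(x)-\zeta'_l(x)>3\cdot2^{-j}\},\qquad \zeta,\zeta'\in\mathcal N_j,\ l\in[k].$$
Put $H_j=\log(2^{j+1}k|\mathcal A_j|)$ and $N(A)=\#\{i:X_i\in A\}$. With $0/0=0$, define
$$\mathrm{Res}(\zeta)=\sup_{j\ge1}\ \max_{A\in\mathcal A_j,\,l\in[k]}\bigg[\frac2{N(A)}\Big\{\sum_{i:X_i\in A}\big(1\{Y_i=l\}-\zeta_l(X_i)\big)\Big\}^2-H_j\bigg].$$
This criterion is continuous in $\zeta$. Choose $\hat\eta$ from a countable dense subset of $\mathcal F$ with $\mathrm{Res}(\hat\eta)\le\inf_{\mathcal F}\mathrm{Res}+1$. Let $\hat\pi_{P,l}$ be the larger of $\eta_{\min}$ and the frequency of class $l$ in $\mathcal D_1$.

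### 3.2 Balanced pseudo maximum likelihood estimator of $\pi_Q$

Now let $(X_i,Y_i)_{i\le n}$ denote $\mathcal D_2$, and put $\psi(\pi,z)=\log\sum_l\pi_lz_l/\hat\pi_{P,l}$. For $w\in\mathbb R^n$, let $\hat\pi(w)$ maximize over $\Pi$ the criterion
$$\widehat L_w(\pi)=\widehat Q\,\psi(\pi,\hat\eta)+\frac1n\sum_{i=1}^nw_i\,\nabla_z\psi(\pi,\hat\eta(X_i))^\top\{e_{Y_i}-\hat\eta(X_i)\}.$$
The choice $w=0$ gives the ordinary pseudo-likelihood. The second term is meant to cancel the first-order effect of the pilot error on the score.

To choose the weights, put $D_{\pi,l}(x)=\partial_{\pi_l}\nabla_z\psi(\pi,\hat\eta(x))$ and
$$\mathcal K=\{D_{\pi,l}^\top(\zeta-\hat\eta):\pi\in\Pi,\ l\in[k],\ \zeta\in\mathcal F\},\qquad \mathrm{Imb}(w)=\sup_{g\in\mathcal K}\Big|\widehat Qg-\frac1n\sum_iw_ig(X_i)\Big|.$$
Let $\hat w$ be the least-norm solution of the convex problem
$$B=\min_{w\in\mathbb R^n}\{\mathrm{Imb}(w)+\|w\|/n\}.\tag{4}$$
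The weights do not use the labels in $\mathcal D_2$, and they require no model for $h$.

Define
$$\rho_n=\begin{cases}n^{-1/2},&p<2,\\ n^{-1/2}\log(en),&p=2,\\ n^{-1/p},&p>2,\end{cases}\qquad 
b_*=\begin{cases}\rho_{n_P}+\gamma_{n_P}\gamma_{n_Q}&\text{in the Hölder case},\\ \rho_{n_P}+\rho_{n_Q}&\text{otherwise}.\end{cases}$$
We take $\hat\pi_Q=\hat\pi(\hat w)$ if $b_*<\gamma_{n_P}$, and $\hat\pi_Q=\hat\pi(0)$ otherwise.

### 3.3 The proposed classifier

The classifier is
$$\hat f(x)=\arg\max_l\ \hat\pi_{Q,l}\,\hat\eta_l(x)/\hat\pi_{P,l}.$$
It depends on $\mathcal G$, but not on $\lambda$, $\alpha$, $C_0$ or $\tilde c$.

## 4 Asymptotics

For $b>0$, write
$$\Delta(b)=1\wedge\{(\lambda n_Q)^{-1/2}+b/\lambda\}.$$
The upper and lower bounds use, respectively,
$$\bar b=b_*\wedge\gamma_{n_P},\qquad \underline b=n_P^{-1/2}+(n_P\log n_P)^{-1/p}+\gamma_{n_P}\gamma_{n_Q}.$$

### 4.1 Concentration bounds for $\hat\eta$ and $\hat\pi_Q$

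**Theorem 1.** Let $\eta_P\in\mathcal F$ and $t\ge1$. With probability at least $1-2e^{-t}$,
$$P_X(|\hat\eta-\eta_P|_\infty>s)\le\frac{Ct}{n_Ps^{2+p}}\quad\text{for all }s>0,$$
and consequently $P_X\|\hat\eta-\eta_P\|^2\le C(t/n_P)^{2/(2+p)}$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $t\ge1$. With probability at least $1-Ce^{-t}$,
$$\|\hat\pi(0)-\pi_Q\|\le C\sqrt t\,\Delta(\gamma_{n_P}),\qquad \|\hat\pi(\hat w)-\pi_Q\|\le Ct\,\Delta(b_*).$$
In particular, $\mathbb E\|\hat\pi_Q-\pi_Q\|\le C\Delta(\bar b)$.

### 4.2 Minimax optimality of the proposed classifier

**Theorem 3.** Let Assumptions 1–3 hold and let $t\ge1$. With probability at least $1-Ce^{-t}$,
$$\mathcal E_Q(\hat f)\le C\Big[(t/n_P)^{\frac{1+\alpha}{2+\alpha+p}}+\{t\Delta(\bar b)\}^{1+\alpha}\Big].$$
If $\hat\pi(0)$ is used in $\hat f$, the bound holds with $\sqrt t\,\Delta(\gamma_{n_P})$ in place of $t\Delta(\bar b)$. Moreover,
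$$\sup_{\mathcal P(\lambda,\alpha)}\mathbb E\,\mathcal E_Q(\hat f)\le C\Big\{n_P^{-\frac{1+\alpha}{2+\alpha+p}}+\Delta(\bar b)^{1+\alpha}\Big\}.$$

For $\alpha=0$ and fixed $\lambda$, the version with $\hat\pi(0)$ gives (1) without $\log^2n_P$, for all sample sizes.

**Theorem 4.** Suppose that $\tilde k_{i^\star}\le k_j$ for all $j<i^\star$. There are constants $\lambda_0>0$ and $C_0^*$, with $C_0^*=1$ if $\alpha=0$, such that the following hold for $\lambda\le\lambda_0$, $C_0\ge C_0^*$ and all sample sizes.

(i) $\mathcal R\ge c\big\{n_P^{-(1+\alpha)/(2+\alpha+p)}+n_Q^{-(1+\alpha)/2}\big\}$.

(ii) If $\alpha=0$ or $k\ge3$, then
$$\mathcal R\ge c\,\Delta(\underline b)^{1+\alpha},\qquad \inf_{\tilde\pi}\sup_{\mathcal P(\lambda,\alpha)}\mathbb E\|\tilde\pi-\pi_Q\|\ge c\,\Delta(\underline b).$$

We always have $\bar b\le\gamma_{n_P}\le n_P^{-1/(2+\alpha+p)}$. In the Hölder case, or when $n_Q\ge n_P$, we also have $\bar b\le C\underline b$ for $p<2$ and $\bar b\le C\underline b\log n_P$ for $p\ge2$. Theorems 2–4 therefore give the following.

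**Corollary 1.** Assume the conditions of Theorem 4.

(i) For all $k\ge2$ and $\alpha\ge0$, with constants that depend on $\lambda$,
$$\mathcal R\asymp n_P^{-\frac{1+\alpha}{2+\alpha+p}}+n_Q^{-\frac{1+\alpha}2}.$$

(ii) Suppose that $\alpha=0$ or $k\ge3$, and that the Hölder case holds or $n_Q\ge n_P$. If $p<2$, then uniformly in $\lambda\le\lambda_0$,
$$\mathcal R\asymp n_P^{-\frac{1+\alpha}{2+\alpha+p}}+\Delta(\underline b)^{1+\alpha},$$
and the minimax error for $\pi_Q$ has order $\Delta(\underline b)$. If $p\ge2$, both statements hold up to a factor $(\log n_P)^{1+\alpha}$.

The upper bounds are attained by $\hat f$ and $\hat\pi_Q$.

**Example 1.** Under these conditions, let $p=1$, $\alpha=0$ and $n_Q\ge n_P$. Then $\mathcal R\asymp1\wedge(n_P^{-1/3}+n_P^{-1/2}/\lambda)$. Weak separation does not affect the rate until $\lambda$ falls below $n_P^{-1/6}$. Uniform consistency is possible exactly when $\lambda\sqrt{n_P}\to\infty$. The bound for the uncorrected estimator $\hat\pi(0)$ is already trivial at $\lambda=n_P^{-1/3}$.

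**Example 2.** Take Lipschitz logits in dimension four, so that $p=4$, and let $\alpha=0$. For fixed $\lambda\le\lambda_0$ and $n_Q\ge\sqrt{n_P}$, the minimax error for $\pi_Q$ lies between the orders $(n_P\log n_P)^{-1/4}$ and $n_P^{-1/4}$. The source term in Lang and Liu's bound is $n_P^{-1/6}\log^2n_P$. If instead $n_Q\asymp n_P^{1/3}$ and $\lambda\asymp n_P^{-1/6}$, the mixed term $\gamma_{n_P}\gamma_{n_Q}/\lambda$ dominates and $\mathcal R\asymp n_P^{-1/18}$.

**Remark 1.** The class in Lang and Liu's minimax statement does not bound $c_\lambda$ from below. Letting $\lambda\downarrow0$ in Theorem 4(ii) with $\alpha=0$ shows that some such bound is necessary, since otherwise the minimax risk does not tend to zero.

## 5 Discussion

Under GCS the target proportions are a nonparametric functional of $(P,Q_X)$. With fixed separation, the source error in this functional is hidden by the error in learning $\eta_P$. With weak separation it is multiplied by $1/\lambda$ and can determine the classification rate.

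Three questions remain open as $\lambda\to0$:

- the exact logarithmic factor for $p\ge2$;
- the full rate for general composite classes when $n_Q\ll n_P$;
- the rate for two classes when $\alpha>0$.

Theorem 3 holds in these cases, but we do not claim that it is sharp there. Our procedure optimizes over $\mathcal F$ and its nets, and we make no claim of computational efficiency. We also do not show that the likelihood-trained network of Lang and Liu attains the improved rates.

## Supplementary material: proofs

Throughout, $m=n_Q$ and $\eta=\eta_P$. In S.1–S.5, $n=\lfloor n_P/2\rfloor$.

### S.1 Preliminaries

*Proof of Lemma 1.* Since $dP_{X\mid Y=l}=r_l\,dP_X$, a GCS target with the given marginals must have $h=(dQ_X/dP_X)/\pi^\top r$. This $h$ defines such a target exactly when each $hP_{X\mid Y=l}$ has mass one, that is, when $Q_X(r_l/\pi^\top r)=1$ for all $l$. These $k$ numbers have $\pi$-average one, so the condition is equivalent to (3). Bayes' formula gives $\eta_Q$. ∎

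**Lemma 2.** The sup-norm metric entropy of $\mathcal F$ at radius $\epsilon\le1$ is at most $C\epsilon^{-p}$.

*Proof.* By Whitney's extension theorem, each component of $g_i$ extends to $[-M,M]^{\tilde k_i}$ with Hölder norm at most $C$. Clip its values to $[-M,M]$. By the Kolmogorov–Tikhomirov bound, the resulting functions are covered at radius $\epsilon_i=\epsilon^{\theta_i/\tilde\theta_i}$ by $\exp(C\epsilon_i^{-\tilde k_i/\theta_i})\le\exp(C\epsilon^{-p})$ functions with values in $[-M,M]$.

Layer $j$ is Hölder continuous with exponent $\theta_j\wedge1$. Replacing the layers one at a time, innermost first, therefore changes the composition by at most $C\sum_i\epsilon_i^{\tilde\theta_i/\theta_i}\le C\epsilon$. There are finitely many choices of active variables, and the softmax map is Lipschitz. ∎

We use two standard facts about the empirical measure $\hat\mu$ of $n$ i.i.d. draws from $\mu$. For $t\ge1$, each holds with probability at least $1-e^{-t}$.

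**(F1)** For a uniformly bounded class with sup-norm entropy at most $C\epsilon^{-p}$, we have $\sup_g|(\hat\mu-\mu)g|\le C\sqrt t\,\rho_n$. This follows from Dudley's bound $C\inf_{\delta}\{\delta+n^{-1/2}\int_\delta^1\epsilon^{-p/2}d\epsilon\}$ on the mean and the bounded differences inequality.

**(F2)** For a class of functions with values in $[0,C]$, the variable $Z=\sup_g\hat\mu g$ satisfies $Z\le2\mathbb EZ+C't/n$. This is the inequality for self-bounding functions (Boucheron et al., 2013, Theorem 6.12).

### S.2 Proof of Theorem 1

Lemma 2 gives $H_j\le C2^{jp}$. Hoeffding's inequality, applied conditionally on the covariates, and a union bound give
$$\Pr\{\mathrm{Res}(\eta)>t\}\le\sum_j2k|\mathcal A_j|e^{-H_j-t}=e^{-t}.$$
Chernoff's inequality states that $\Pr\{N(A)\le nP_X(A)/2\}\le e^{-nP_X(A)/8}$. Hence, with probability at least $1-e^{-t}$,
$$nP_X(A)\le2N(A)+8(H_j+t)\quad\text{for all }j\text{ and all }A\in\mathcal A_j.\tag{5}$$
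Work on both events, so that $\mathrm{Res}(\hat\eta)\le t+1$.

Fix $j$ and $l$, and put $\epsilon=2^{-j}$. Take $\zeta,\zeta'\in\mathcal N_j$ within $\epsilon$ of $\hat\eta$ and $\eta$ respectively, and let $A=\{\zeta_l-\zeta_l'>3\epsilon\}$. Then
$$\{\hat\eta_l-\eta_l>5\epsilon\}\subset A\subset\{\hat\eta_l-\eta_l>\epsilon\}.$$
Subtracting the two residual sums over $A$ gives $N(A)\epsilon\le\sqrt{2N(A)(H_j+t+1)}$. By (5), $P_X(A)\le Ct/(n\epsilon^{2+p})$.

The same argument applies with $\hat\eta$ and $\eta$ exchanged. For $s\le1$, choose $j$ with $5\epsilon\le s<10\epsilon$ to obtain the first claim, which is trivial for $s>1$. Integrating $2s\min\{1,Ct/(ns^{2+p})\}$ gives the second. ∎

### S.3 The balancing error

**Lemma 3.** Conditionally on $\mathcal D_1$, the value (4) satisfies $B\le C(\sqrt t\,b_*+t/m)$ with probability at least $1-2e^{-t}$.

*Proof.* The derivatives of $\psi$ of any fixed order are bounded by constants on $\Pi\times[\eta_{\min},1]^k$. Hence $\mathcal K$ is uniformly bounded and has entropy at most $C\epsilon^{-p}$.

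*General case.* Take $w_i=(dQ_X/dP_X)(X_i)$, so that $\|w\|/n\le\tilde c/\sqrt n$. Apply (F1) to $\mathcal K$ under $Q_X$ and to $(dQ_X/dP_X)\mathcal K$ under $P_X$. This gives $\mathrm{Imb}(w)\le C\sqrt t(\rho_n+\rho_m)$.

*Hölder case, step 1: duality.* Write $\theta=\theta_0$. Each member of $\mathcal K$ is a smooth function of $2(k-1)$ Hölder logits. Thus $\mathcal K$ lies in a Hölder ball $\mathcal H$ of order $\theta$ and constant radius. This ball is symmetric, convex and compact in the sup-norm. The minimax theorem gives
$$B\le\sup_{g\in\mathcal H}\inf_w\Big\{\widehat Qg-\frac1n\sum_iw_ig(X_i)+\frac{\|w\|}n\Big\}\le B^*:=\sup\Big\{\widehat Q|g|:g\in\mathcal H,\ \sum_ig(X_i)^2\le1\Big\}.$$
We first prove that, for all $n$ and $m$,
$$\mathbb EB^*\le C(\rho_n+\gamma_n\gamma_m).\tag{6}$$

*Step 2: leverages.* For each $j\ge0$, partition $[0,1]^d$ into $2^{jd}$ dyadic cubes. For a cube $I$, put $\|g\|_I^2=\sum_{i:X_i\in I}g(X_i)^2$. Let $\mathcal T$ be the space of polynomials of degree less than $\theta$. If $x$ lies in the level-$j$ cube $I$, define
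$$n_j(x)=\#\{i:X_i\in I\},\qquad \ell_j(x)=\sup_{T\in\mathcal T}\frac{T(x)^2}{T(x)^2+\|T\|_I^2}.$$

Add an independent point $X_0\sim P_X$. Then $\ell_j(X_0)$ is its leverage in the polynomial regression on those of $X_0,\dots,X_n$ that lie in its cube. The leverages in one cube are the diagonal entries of a projection, so they sum to at most $\dim\mathcal T$. Exchangeability and $Q_X\le\tilde cP_X$ give the first two of the bounds
$$\mathbb E\,Q_X(\ell_j1_I)\le\frac Cn,\qquad \mathbb E\,Q_X(\ell_jn_j)\le C,\qquad \mathbb E\big[\{Q_X(\ell_j1_I)\}^2\big]\le\frac C{n^2}.\tag{7}$$
For the third, note that $\ell_j$ can only decrease when source points are added. The square is therefore at most the product of the same quantity computed from two independent halves of the sample, and the first bound applies to each factor.

*Step 3: a local choice of scale.* Let $J\ge0$ be the largest integer with $2^{Jd}\le n\wedge(nm)^{p/(2+p)}$. Let $A_j$ be the set of $x$ for which $j$ is the largest index in $\{0,\dots,J\}$ with $\ell_j(x)\le1/2$. Points outside all the $A_j$ have $\ell_0>1/2$. For $j<J$ we have $1_{A_j}\le2\ell_{j+1}$.

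Let $x\in A_j$ lie in the level-$j$ cube $I$. Then $|T(x)|\le\sqrt{2\ell_j(x)}\,\|T\|_I$ for every $T\in\mathcal T$. On $I$, each $g\in\mathcal H$ is within $C2^{-j\theta}$ of a Taylor polynomial. Hence
$$|g(x)|\le C2^{-j\theta}\Big\{1+\sqrt{\ell_j(x)n_j(x)}\Big\}+\sqrt{2\ell_j(x)}\,\|g\|_I.$$
Put $W_{j,I}=\widehat Q(1_{I\cap A_j}\sqrt{2\ell_j})$. The constraint in $B^*$ says that $\sum_I\|g\|_I^2\le1$ at every level. By the Cauchy–Schwarz inequality,
$$B^*\le C\widehat Q\ell_0+C\sum_{j\le J}2^{-j\theta}\,\widehat Q\big\{1_{A_j}(1+\sqrt{\ell_jn_j})\big\}+\sum_{j\le J}\Big(\sum_IW_{j,I}^2\Big)^{1/2}.\tag{8}$$

The first term of (8) has mean at most $C/n$. By (7), $\mathbb EQ_X(A_j)\le C2^{jd}/n$ for $j<J$. The Cauchy–Schwarz inequality and $2^{Jd}\le n$ then bound the mean of the second term by
$$Cn^{-1/2}\sum_{j<J}2^{j(d/2-\theta)}+C2^{-J\theta}\le C(\rho_n+2^{-J\theta}).$$

For the third term, independence of the two samples gives
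$$\mathbb EW_{j,I}^2\le\mathbb E\big[\{Q_X(1_{I\cap A_j}\sqrt{2\ell_j})\}^2\big]+C/(nm).$$
For $j<J$, the integrand is at most $2\ell_{j+1}1_I$, so the first summand is at most $C/n^2$ by (7). For $j=J$, it is at most $CQ_X(I)/n$ by the Cauchy–Schwarz inequality. The third term of (8) therefore has mean at most $C\{n^{-1/2}+2^{Jd/2}(nm)^{-1/2}\}$.

By the choice of $J$, we have $2^{-J\theta}\le C(n^{-1/p}+\gamma_n\gamma_m)$ and $2^{Jd/2}(nm)^{-1/2}\le\gamma_n\gamma_m$. This proves (6).

*Step 4: tails.* The lemma is trivial if $t>n/2$, because $B^*\le C$. Otherwise, let $S$ denote the source covariates and put $F(S)=\mathbb E(B^*\mid S)$. By (F2), $B^*\le2F(S)+Ct/m$ with probability at least $1-e^{-t}$.

The function $F$ can only decrease when points are added. Take $\lceil t\rceil$ disjoint blocks of $S$, each of size $n'\ge n/(4t)$. By Markov's inequality and independence, with probability at least $1-e^{-t}$ the value of $F$ on some block is at most $e$ times its mean. By (6), $F(S)\le C(\rho_{n'}+\gamma_{n'}\gamma_m)\le C\sqrt t\,b_*$. ∎

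### S.4 Proof of Theorem 2

We may assume that $t\le c\lambda m$ for a small constant $c$, since otherwise both bounds are trivial. Define
$$L(\pi)=\widehat Q\log(\pi^\top r),\qquad G(w)=\sup_{\pi\in\Pi}\|\nabla\widehat L_w(\pi)-\nabla L(\pi)\|.$$

*Step 1: stability of the maximizer.* Let $Z=(r_l-r_k)_{l<k}/\pi_Q^\top r$. This vector is bounded, and $Q_XZ=0$ by (3). Since $\pi_Q^\top r\le\sum_lr_l$, we have $\Sigma:=Q_X(ZZ^\top)\succeq\chi\succeq\lambda I$.

The vector $\tilde Z=\Sigma^{-1/2}Z$ has identity covariance and norm at most $C/\sqrt\lambda$. The entries of $\tilde Z\tilde Z^\top$ thus have absolute value and variance at most $C/\lambda$. Apply Bernstein's inequality entrywise and use $t\le c\lambda m$. With probability at least $1-Ce^{-t}$,
$$\|\widehat Q\tilde Z\|\le C\sqrt{t/m},\qquad \widehat Q(\tilde Z\tilde Z^\top)\succeq I/2.$$

Let $y$ consist of the first $k-1$ entries of $\hat\pi(w)-\pi_Q$, and put $s=\|\Sigma^{1/2}y\|\ge\sqrt\lambda\|y\|$. The ratio $\hat\pi(w)^\top r/\pi_Q^\top r=1+y^\top Z$ lies in $[\eta_{\min}^2,\eta_{\min}^{-2}]$. For $1+x$ in this range, $\log(1+x)\le x-cx^2$. Therefore
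$$0\le\widehat L_w(\hat\pi(w))-\widehat L_w(\pi_Q)\le Cs\sqrt{t/m}-cs^2+CG(w)s/\sqrt\lambda.$$
It follows that, for every $w$,
$$\|\hat\pi(w)-\pi_Q\|\le C\big\{\sqrt{t/(\lambda m)}+G(w)/\lambda\big\}.\tag{9}$$

*Step 2: the uncorrected score.* By Hoeffding's inequality, Theorem 1, the density-ratio bound and (F2), with probability at least $1-Ce^{-t}$,
$$\|\hat\pi_P-\pi_P\|\le C\sqrt{t/n},\qquad \widehat Q\|\hat\eta-\eta\|^j\le C\{(t/n)^{j/(2+p)}+t/m\},\quad j=1,2.\tag{10}$$
The score is Lipschitz in $(\eta,\pi_P)$, so $G(0)\le C(\sqrt t\,\gamma_n+t/m)$. Together with (9) and $t\le c\lambda m$, this gives the first bound.

*Step 3: the corrected score.* Write $\partial_l=\partial_{\pi_l}$ and $g=D_{\pi,l}^\top(\eta-\hat\eta)\in\mathcal K$. Then
$$\begin{aligned}\partial_l\widehat L_w(\pi)-\partial_lL(\pi)={}&\big\{\widehat Q\,\partial_l\psi(\pi,\eta)-\partial_lL(\pi)\big\}+\widehat Q\big\{\partial_l\psi(\pi,\hat\eta)+g-\partial_l\psi(\pi,\eta)\big\}\\&+\Big\{\frac1n\sum_iw_ig(X_i)-\widehat Qg\Big\}+\frac1n\sum_iw_iD_{\pi,l}(X_i)^\top\{e_{Y_i}-\eta(X_i)\}.\end{aligned}$$
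In absolute value, the first term is at most $C\|\hat\pi_P-\pi_P\|$. The second is at most $C\widehat Q\|\hat\eta-\eta\|^2$ by Taylor's theorem. The third is at most $\mathrm{Imb}(w)$.

For the fourth term, take $w=\hat w$ and condition on $\mathcal D_1$ and all covariates, which fixes $\hat w$. The summands are then independent and centred. The $i$th summand and its Lipschitz constant in $\pi$ are bounded by $C|\hat w_i|/n$. Dudley's bound over the finite-dimensional set $\Pi$ and the bounded differences inequality bound the supremum over $\pi$ and $l$ by $C\sqrt t\,\|\hat w\|/n$, with probability at least $1-Ce^{-t}$.

The last two terms together are thus at most $C\sqrt t\,B$. Since $\gamma_n^2\le\rho_n$, Lemma 3 and (10) give $G(\hat w)\le C(tb_*+t^{3/2}/m)$. Finally, $t^{3/2}/(\lambda m)\le Ct/\sqrt{\lambda m}$, so (9) gives the second bound. The bound in expectation follows by integrating the tail. ∎

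### S.5 Proof of Theorem 3

Assume that $t\le n$, since otherwise the claim is trivial. Work on the events of Theorems 1 and 2 and of (10). Put
$$\delta=\|\hat\pi_Q-\pi_Q\|+\|\hat\pi_P-\pi_P\|,\qquad R(x)=\max_l\eta_{Q,l}(x)-\eta_{Q,\hat f(x)}(x).$$
By Lemma 1 and $\pi_Q^\top r\ge\eta_{\min}$,
$$R\le\frac2{\eta_{\min}}\max_l\Big|\frac{\hat\pi_{Q,l}\hat\eta_l}{\hat\pi_{P,l}}-\pi_{Q,l}r_l\Big|\le C_1(|\hat\eta-\eta|_\infty+\delta).$$

Let $s_0=2C_1\delta+(t/n)^{1/(2+\alpha+p)}$. For $s\ge s_0$, the event $R>s$ implies $|\hat\eta-\eta|_\infty>s/(2C_1)$. Theorem 1 therefore gives $Q_X(R>s)\le Ct/(ns^{2+p})$. Also, $0<R\le s_0$ implies $\mathrm{gap}\le s_0$. Hence
$$\mathcal E_Q(\hat f)=Q_XR\le C_0s_0^{1+\alpha}+\frac{Ct}{ns_0^{1+p}}\le Cs_0^{1+\alpha}.$$
Insert the bounds on $\delta$ from Theorem 2 and (10). Integrating the tail gives the bound in expectation. ∎

### S.6 Proof of Theorem 4

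Here $n=n_P$. All distributions below have finite support. We write $\eta=(\mathbf1+u)/k$ with $\mathbf1^\top u=0$, and always arrange that $P_Xu=0$. Then $\pi_P$ is uniform and $r=\mathbf1+u$. For $y\in\mathbb R^{k-1}$ and $\tilde y=(y,-\sum_ly_l)$,
$$y^\top\chi y=k^{-2}Q_X(\tilde y^\top u)^2.\tag{11}$$

**Lemma 4.** There is $\kappa_0>0$ with the following property. For every $N\ge1$ there are $2k$ *anchor* points and $2N$ *small* points on which any values $u\perp\mathbf1$ can be realized by some $\eta\in\mathcal F$, provided that $|u|_\infty\le\kappa_0$ at the anchors and $|u|_\infty\le\kappa_0N^{-1/p}$ at the small points.

*Proof.* We adapt the construction of Schmidt-Hieber (2020). Put $s=\tilde k_{i^\star}$, and use $[-1,1]$ for all intermediate ranges.

- Each layer before $i^\star$ passes on its first $s$ inputs, multiplied by a small constant. The dimension condition allows this.
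- The first output $g$ of layer $i^\star$ is a sum of smooth bumps with disjoint supports. They have constant width at the anchors and width $cN^{-1/s}$ at the small points. Their heights have arbitrary signs and are bounded by $c$ and $cN^{-\theta_{i^\star}/s}$ respectively.
- The first output of each later layer $j$ is $c\,\mathrm{sgn}(x_1)|x_1|^{\theta_j\wedge1}$.

All other outputs are zero. For small enough constants, all Hölder norms are at most $1\le M$. The composition equals $c'\,\mathrm{sgn}(g)|g|^{\tilde\theta_{i^\star}/\theta_{i^\star}}$. It can therefore take arbitrary values of size at most $c''$ at the anchors and $c''N^{-1/p}$ at the small points. Apply this to each $\phi_l=\log\{(1+u_l)/(1+u_k)\}$. ∎

Fix $0<\kappa\le\min\{\kappa_0/2,1/10\}$ with $(1+\kappa)^2\le\tilde c$, and put $v=e_1-e_2$. Below, $c_1$ is a sufficiently small constant.

#### Part (i)

Take $h\equiv1$. For some $\mu\le1/2$, give source mass $(1-\mu)/k$ to each of $k$ anchors, with $u=\kappa(e_l-\mathbf1/k)$ at the $l$th. For $\pi_Q$ near the uniform vector, the gap at these anchors is bounded below, and (11) gives $c_\lambda\ge c$. We take $\lambda_0\le c$.

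For the source term, let $N=\lceil n^{p/(2+\alpha+p)}\rceil$, $\epsilon=c_1N^{-1/p}$ and $\mu=\epsilon^\alpha/2$. Spread mass $\mu$ equally over $N$ pairs of small points, with $u=\pm\xi_i\epsilon v$ on the $i$th pair, where $\xi\in\{-1,1\}^N$. Let $Q=P$.

The gap at the small points is at least $\epsilon/k$, so Assumption 3 holds for large $C_0$. Flipping $\xi_i$ changes the Bayes label on the $i$th pair and leaves $Q_X$ unchanged. The resulting Kullback–Leibler divergence between the laws of the data is at most $Cn\mu\epsilon^2/N\le Cc_1^2$. Assouad's lemma gives $\mathcal R\ge c\mu\epsilon$, which is the first term.

For the target term, let $\delta=c_1m^{-1/2}$ and put mass $\mu=\delta^\alpha/2$ on a single point with $u=0$. Compare $\pi_Q=\mathbf1/k\pm\delta v$, for which $dQ_X/dP_X=1\pm\delta v^\top u$. At that point the Bayes labels differ and the gap is at least $\delta$, so Assumption 3 again holds. The divergence is at most $Cm\delta^2=Cc_1^2$. Le Cam's two-point lemma gives $\mathcal R\ge c\mu\delta$, which is the second term.

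#### Part (ii)

*Step 1: a family of GCS pairs.* If $k=2$, let $\pi^0=(1/2,1/2)$ and $u^*=0$. If $k\ge3$, let
$$\pi^0=(1,\dots,1,1+\kappa)/(k+\kappa),\qquad u^*=\kappa(e_1+e_2-2e_k).$$
Let $u^{(1)},\dots,u^{(k-2)}$ be a basis of $\{u:\mathbf1^\top u=0,\ u_1=u_2\}$ with $|u^{(j)}|_\infty\le\kappa/8$.

Take $\omega,\Gamma\in(0,1]$ and put $\mu=(c_1\Gamma)^\alpha$. The table defines unnormalized source and target measures $\tilde P,\tilde Q$ on pairs of points. The first three rows use anchors.

| Pair | Values of $u$ | Source mass of each point | Target masses |
|---|---|---|---|
| background, $j\le k-2$ | $\pm u^{(j)}$ | $1$ | $1\pm\pi^{0\top}u^{(j)}$ |
| decision | $\pm u^*$ | $\mu$ | $\mu(1\pm\pi^{0\top}u^*)$ |
| weak | $\pm\kappa v/8$ | $\omega$ | $\omega(1\pm\beta)$ |
| small, $i\le N$ | $\pm a_iv$ | $\sigma_i$ | $\tau_i$ and $0$ |

We require $|\beta|\le\kappa$, $0\le\tau_i\le\sigma_i$ and $|a_i|\le c_1(\omega\wedge N^{-1/p})$. Let $P$ and $Q_X$ be the normalized measures. Both total masses are at least $2$, because $\mu=1$ when $k=2$.

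Suppose that $\sum_i\sigma_i\le\kappa$. Then both total masses are at most $2k+1$, and $dQ_X/dP_X\le(1+\kappa)^2\le\tilde c$. Since $v$ and the $u^{(j)}$ span $\mathbf1^\perp$, (11) gives $c_\lambda\ge\omega/C_2$ for a constant $C_2$. We set $\omega=C_2\lambda$ and take $\lambda_0\le1/C_2$.

We next solve (3) with $\pi=\pi^0+\delta v$. On the background and decision pairs, $\pi^\top u=\pi^{0\top}u$, so these pairs contribute zero to $\int u/(1+\pi^\top u)\,d\tilde Q$. On the other pairs, $u=av$ for a scalar $a$, and $\pi^\top u=2\delta a$. Thus (3) reduces to
$$\Phi(\delta):=\int_{\text{weak and small}}\frac a{1+2\delta a}\,d\tilde Q=0.$$
We have
$$\Phi(0)=\Theta:=\omega\kappa\beta/4+\sum_i\tau_ia_i,\qquad -\Phi'(\delta)\asymp\omega\quad\text{for }|\delta|\le1.$$

Call a configuration *valid* if $\sum_i\sigma_i\le\kappa$ and $|\Theta|/(c_1\omega\Gamma)\in[\kappa/1200,1]$. For a valid configuration, $\Phi$ has a root $\delta$ with the sign of $\Theta$ and $|\delta|\asymp c_1\Gamma$. Lemma 1 then gives a GCS pair with $\pi_Q=\pi^0+\delta v$.

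Let $z^*$ be the first point of the decision pair. Its Bayes label is $1$ if $\delta>0$ and $2$ if $\delta<0$. Its gap is of order $|\delta|$ and its target mass is of order $\mu$. When $k\ge3$, every other point has $|u|_\infty\le\kappa/8$ or $u=-u^*$, and class $k$ wins there by a constant gap. Assumption 3 therefore holds for large $C_0$, and every valid configuration belongs to $\mathcal P(\lambda,\alpha)$.

*Step 2: reduction to testing.* Consider independent Poisson samples with intensities $100n\tilde P$, including labels, and $100m\tilde Q$. With probability at least $0.98$ they contain at least $n$ and $m$ points, from which the original experiment can be simulated.

Suppose that two priors on configurations, indexed by $+$ and $-$, have the following properties:

- Under each prior, with probability at least $0.9$, the configuration is valid and $\Theta$ has the sign of the prior.
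- The two marginal laws of the Poisson data are within $0.1$ in total variation.

Any test then errs with probability at least $0.45$ under one of the priors. Apply this to the tests $1\{\tilde f(z^*)=1\}$ and $1\{\tilde\pi_1>\tilde\pi_2\}$. Each errs with probability at least $0.3$ under some valid configuration in the original experiment. Hence
$$\mathcal R\ge c\,\Gamma^{1+\alpha},\qquad \inf_{\tilde\pi}\sup\mathbb E\|\tilde\pi-\pi_Q\|\ge c\,\Gamma.\tag{12}$$

We construct such priors for four values of $\Gamma$. Write $H^2$ for the squared Hellinger distance. It is subadditive over products, and for Poisson processes it is at most the squared Hellinger distance between the intensities.

*Step 3: the term $(\lambda m)^{-1/2}$.* Use no small pairs. Take $\Gamma=1\wedge(\omega m)^{-1/2}$ and $\beta=\pm c_1\Gamma$. Then $H^2\le Cm\omega\beta^2\le Cc_1^2$, so (12) holds.

In Steps 4–6 we take $\beta=0$, $\Gamma=1\wedge(b/\omega)$ and $\epsilon=c_1\omega\Gamma\le c_1b$, with $b$ specified in each step.

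*Step 4: the term $n^{-1/2}/\lambda$.* Let $b=n^{-1/2}$, $N=1$, $\sigma_1=\tau_1=\kappa$ and $a_1=\pm\epsilon$. Then $\Theta=\pm\kappa\epsilon$ and $H^2\le Cn\epsilon^2\le Cc_1^2$, so (12) holds.

*Step 5: the term $\gamma_n\gamma_m/\lambda$.* Let $N=\lceil100(nm)^{p/(2+p)}\rceil$ and $b=N^{-1/p}$. Draw independent uniform signs $\xi_i$. Under the prior $\pm$, set
$$\sigma_i=\kappa/N,\qquad \tau_i=\sigma_i1\{\xi_i=1\},\qquad a_i=\pm\epsilon\xi_i.$$
Then $\Theta=\pm\epsilon\sum_i\tau_i$. By Chebyshev's inequality, $\sum_i\tau_i\ge\kappa/4$ with probability at least $0.96$.

For one small pair, let $S_\pm$ be the mass functions of the source data when $a_i=\pm\epsilon$. Let $V_1$ and $V_0$ be those of the target count when $\tau_i=\sigma_i$ and $\tau_i=0$. The two marginal laws for this pair are $M_\pm=(S_\pm V_1+S_\mp V_0)/2$.

The quantity $\mathsf d(F,F')=\sum(F-F')^2/(F+F')$ lies between $H^2$ and $2H^2$, and it is at most $\|F-F'\|_1$. Both $M_+-M_-$ and $M_++M_-$ factorize, so
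$$\mathsf d(M_+,M_-)=\tfrac12\,\mathsf d(S_+,S_-)\,\mathsf d(V_1,V_0)\le C\,\frac{n\epsilon^2}N\cdot\frac mN.$$
The pairs are independent. Hence the total $H^2$ is at most $Cnm\epsilon^2/N\le Cc_1^2$, and (12) holds.

*Step 6: the term $(n\log n)^{-1/p}/\lambda$.* We first show that for each integer $K\ge1$ there is a random pair $(U,\xi)\in[1,17K^2]\times\{-1,1\}$ with
$$\mathbb EU\le6,\qquad \mathbb E\xi\ge1/6,\qquad \mathbb E(\xi U^j)=0\quad(1\le j\le K).\tag{13}$$

Suppose that a polynomial $T$ of degree less than $K$ is within $\varepsilon$ of $1/x$ on $[1,1+16K^2]$. Markov's inequality for polynomials gives $|T'|\le(1+\varepsilon)/8$, whereas $T(1)-T(2)\ge1/2-2\varepsilon$. Hence $\varepsilon\ge3/17>1/6$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on this interval, of total variation one, that annihilates these polynomials and satisfies $\int x^{-1}d\nu\ge1/6$. Let $U$ have law proportional to $x^{-1}|\nu|(dx)$, and let $\xi=(d\nu/d|\nu|)(U)$. The normalizing constant lies in $[1/6,1]$, which gives (13).

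Now let $N=\lceil C_3n\log n\rceil$ with $C_3$ large, $K=\lceil\log(20N)\rceil$ and $b=N^{-1/p}$. Draw independent copies $(U_i,\xi_i)$. Under the prior $\pm$, set
$$\tau_i=\frac\kappa{100N},\qquad \sigma_i=U_i\tau_i,\qquad a_i=\pm\epsilon\xi_i.$$
By Markov's inequality, $\sum_i\sigma_i\le\kappa$ with probability at least $0.94$. By Chebyshev's inequality, $N^{-1}\sum_i\xi_i\ge1/12$ with probability at least $1-144/N\ge0.96$. On both events the configuration is valid and $\Theta$ has the required sign.

The target data have the same law under both priors. The number of source points in the $i$th pair is Poisson with mean $sU_i$, where $s=2\kappa n/N$. Given this number, the law of their locations and labels depends only on $a_i$. A pair with no points contributes equally under both priors. The total variation distance for one pair is therefore at most
$$\sum_{j\ge1}\Big|\mathbb E\Big\{\xi e^{-sU}\frac{(sU)^j}{j!}\Big\}\Big|\le\sum_{j>K}\frac{(34sK^2)^j}{j!}.$$
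The inequality follows by expanding $e^{-sU}$ and using (13) to remove all powers of $U$ up to $K$.

For large $C_3$ we have $34sK\le e^{-2}$, so the last sum is at most $\sum_{j>K}e^{-j}\le e^{-K}$. Summing over pairs gives total variation at most $Ne^{-K}\le1/20$, and (12) holds.

Since $\omega=C_2\lambda$, the largest of the four values of $\Gamma$ is at least $c\Delta(\underline b)$. This proves part (ii). ∎
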